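\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\st}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\pf}[1]{\par\medskip\noindent\underline{#1:} }
\newcommand{\eop}{\hfill$\square$\par\medskip}

\begin{document}

\title{Vector messages replace a clock in the acceleration\\ of symmetric linear maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the eigenvalues of a symmetric linear map are known to lie in several intervals, the fastest distributed iterations use time-varying gains and so need a common clock. We ask how well constant gains can do if every agent sends $d$ numbers per round and has unlimited memory. For $r+1$ intervals, the loss with respect to the best time-varying rate is at most $\exp(-(1+o(1))(d/V)^{1/r})$ with an explicit constant $V$. For almost all endpoints this expression is exact, while scalar messages with gains of period $T$ reduce the loss only polynomially in $T$. For every pair of intervals we determine the loss within a factor $O(d^3)$, and we show that $O(d)$ memory slots make it exponentially small.
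\end{abstract}

\section{Main result \& related work}

\subsection{Motivating question: consensus without a clock}

Let $N$ agents hold the entries of a vector $x$, and let $A$ be the Laplacian of their undirected communication graph. In one round each agent sends a number to its neighbors, which lets the network compute $Ax$. The consensus iteration $x(t+1)=x(t)-\alpha Ax(t)$ becomes faster when agents remember past values. Sarlette \cite{Sar} proved that one added memory slot is as good as any number of them if the nonzero eigenvalues of $A$ are only known to lie in an interval. He also showed by example that more can be gained when the spectrum is known to have a gap.

Two other resources are discussed in \cite{Sar}. One is a time-varying gain, which obliges all agents to agree on the index of the current round. The other is to send several values in each message, which is cheap when the duration of a round is set by latency. For a single interval neither improves the rate. For a spectrum with gaps, the classical optimal iterations do rely on the clock. We therefore ask:
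\begin{center}
\textbf{\emph{How many numbers per message does it take to do without the clock?}}
\end{center}
To come within $\delta$ of the optimal rate on a typical spectral set with $r$ gaps, the answer is asymptotically $V\log^r(1/\delta)$.

\subsection{Formal result}

Let $A$ be a symmetric positive semidefinite $N\times N$ matrix and let $b$ be in its range. We want to solve $Ax=b$; consensus is the case $b=0$. A \emph{scheme} with memory $M$, width $d$ and period $T$ is an iteration
\begin{equation}\label{eq:scheme}
Y(t+1)=F_tY(t)+G_tH_t\big(\mathbf v\,b^\top-Y(t)A\big),\qquad Y(0)=\mathbf v\,x(0)^\top ,
\end{equation}
on $\R^{M\times N}$. The gains $F_t\in\R^{M\times M}$, $G_t\in\R^{M\times d}$, $H_t\in\R^{d\times M}$ are $T$-periodic, and $\mathbf v\neq0$ satisfies $F_t\mathbf v=\mathbf v$ for all $t$. Agent $k$ stores the column $Y_k$ and sends the $d$ numbers $H_tY_k$. The schemes of \cite{Sar} have $d=T=1$.

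Let $x_*$ be the solution closest to $x(0)$. The component of the error $Y-\mathbf v x_*^\top$ along an eigenvector of $A$ with eigenvalue $\lambda$ is multiplied in each period by
\[
P(\lambda)=(F_{T-1}-\lambda G_{T-1}H_{T-1})\cdots(F_0-\lambda G_0H_0).
\]
The components with $\lambda=0$ start at zero and stay there.

\st{Assumption 1:} \emph{The nonzero eigenvalues of $A$ are known to lie in $\Lambda=I_0\cup\dots\cup I_r$, a union of disjoint nondegenerate compact intervals in $(0,\infty)$, with $r\geq1$.}\medskip

Let $\Omega=(\C\cup\{\infty\})\setminus\Lambda$ and let $g$ be its Green function with pole at $\infty$. The best rate of polynomial iterations with arbitrary time-varying gains is $\nu_*=e^{-g(0)}$, see \cite{DTT,Fis}. We write $\rho$ for the spectral radius.

\st{Definition 2:} \emph{The \emph{convergence speed guarantee} of a scheme is $\max_{\lambda\in\Lambda}\rho(P(\lambda))^{1/T}$. Its infimum over all schemes of width $d$, period $T$ and any memory is $\nu_{d,T}$. The \emph{loss} is $\delta_{d,T}=\log(\nu_{d,T}/\nu_*)$, and $\delta_d=\delta_{d,1}$ is the loss with constant gains.}\medskip

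Two features of $\Lambda$ govern the loss. The first is the vector $\omega=(\mu(I_1),\dots,\mu(I_r))$, where $\mu$ is the equilibrium measure of $\Lambda$. The second is a norm on $\R^r$. Let $U_n$ be the harmonic function on $\Omega$ with boundary values $0$ on $I_0$ and $n_j$ on $I_j$, and put
\[
\|n\|=\pi\int_\Lambda|\partial_yU_n(t+i0)|\,dt,\qquad V=\operatorname{vol}\{n\in\R^r:\|n\|\leq1\},
\]
where $\partial_y$ is the derivative in the imaginary direction. We write $\langle t\rangle$ for the distance from $t$ to $\Z$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\Lambda$ and on any parameter shown as a subscript.

\st{Theorem 3:} \emph{Under Assumption 1, $\delta_{d,T}\geq0$ and the following hold.}
\begin{itemize}
\item[\textbf{(a)}] \emph{$\delta_d=0$ if and only if $q\omega\in\Z^r$ for some integer $1\leq q\leq d$.}
\item[\textbf{(b)}] \emph{For every $\Lambda$, $\delta_d\leq\exp\big(-(1+o(1))(d/V)^{1/r}\big)$ as $d\to\infty$. For Lebesgue almost every choice of the endpoints,}
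\[
\lim_{d\to\infty}\frac{\log(1/\delta_d)}{d^{1/r}}=V^{-1/r}.
\]
\item[\textbf{(c)}] \emph{For every $\Lambda$ and $T$, $\delta_{1,T}\geq c\,\max_j\langle T\omega_j\rangle/T$. For almost every choice of the endpoints, $\delta_{1,T}\geq T^{-1-1/r-o(1)}$ as $T\to\infty$.}
\end{itemize}

For two intervals there is a sharper statement with no exceptional set. Let $J$ be the gap between them and $\Pi$ the monic quartic vanishing at their endpoints. The Schwarz--Christoffel formula gives
\begin{equation}\label{eq:ell}
\ell:=\|1\|=\pi\int_\Lambda|\Pi|^{-1/2}\,dt\Big/\int_J|\Pi|^{-1/2}\,dt .
\end{equation}

\st{Theorem 4:} \emph{Let $r=1$ and $E_d=\min_{1\leq q\leq d}\langle q\omega\rangle\,e^{-q\ell/2}$.}
\begin{itemize}
\item[\textbf{(a)}] \emph{For every $\Lambda$ and every $d\geq1$,}
\[
c\,d^{-3}E_d\;\leq\;\delta_d\;\leq\;\frac{4\pi}{(1-e^{-\ell})^2}\,E_d .
\]
\item[\textbf{(b)}] \emph{Some scheme with constant gains, width $d$ and memory $M\leq Cd$ has guarantee at most $\nu_*\exp(Ce^{-d\ell/2})$.}
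\end{itemize}

\st{Remark 5:} \emph{The obvious way to remove a clock is pipelining: run $T$ copies of a periodic scheme, one in each phase, and shift them cyclically through the registers. This gives $\delta_T\leq\delta_{1,T}$. By Theorem 3 it is far from optimal. For almost every $\Lambda$, a scalar scheme needs a period of at least $\exp\big((\frac r{r+1}-o(1))(d/V)^{1/r}\big)$ to match constant gains of width $d$.}

\subsection{Related acceleration approaches}

\paragraph{Memory with scalar messages.} Acceleration by one memory slot is the heavy-ball method \cite{Pol}, brought to networks in \cite{MGS}. Longer stationary recurrences are classically analyzed by conformal mapping \cite{NV,Gut}. Yi, Chai and Zhang \cite{YCZ} recover the theorem of \cite{Sar} from gain margin optimization and exhibit a fixed graph on which longer memory helps. Wu et al.\ \cite{WCJG} use gain margins to show that periodic gains do not help on one interval. These results concern $d=1$.

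\paragraph{Periodic gains.} The closest work is that of Goujaud et al.\ \cite{GSDTP}, who tune cyclic heavy-ball methods to a union of intervals. Their method is optimal when $\Lambda$ is the inverse image of an interval under a polynomial, which happens exactly when $\omega$ is rational \cite{Tot}. With pipelining, this theory already gives the ``if'' part of Theorem 3(a). The inequality $\delta_{d,T}\geq0$ is a form of the Bernstein--Walsh lemma. Theorem 3(c) limits every cyclic scalar method, whatever its memory, and our constructions go beyond anything obtainable by pipelining such methods.

\paragraph{Vector messages.} Lifted averaging algorithms \cite{JSS} also send several values per round. They are designed from the graph itself, whereas \eqref{eq:scheme} uses only $\Lambda$ and gives all agents the same gains. We know of no earlier estimate of $\delta_d$ as $d\to\infty$ other than what pipelining provides.

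\paragraph{Function theory.} We use the multivalued function of modulus $e^{-g}$, and the idea of compensating its monodromy by a bounded holomorphic factor, from Widom's work on Chebyshev polynomials \cite{Wid}. Approximating a Green function by finitely many preimages of its pole goes back to Myrberg's formula \cite{Tsu} and underlies Poletsky's theory of analytic discs \cite{Ple}. A scheme of width $d$ defines a $d$-valued analytic function that omits $\Lambda$. Schwarz lemmas for such functions are given in \cite{NR,Jan}. They compare values at two points, while our lower bounds count the branches that a nearly extremal function must have.\medskip

Section 2 reduces Theorems 3 and 4(a) to two claims. Section 3 proves these claims and Theorem 4(b), and Section 4 gives examples.

\section{Proof, first part: reformulation}

\subsection{A covering surface}

Counterclockwise loops around $I_1,\dots,I_r$ identify the first homology group of $\Omega$ with $\Z^r$. Let $\chi:X\to\Omega$ be the connected covering with this deck group, whose action we write as $x\mapsto x+n$. We abbreviate $g(\chi(x))$ to $g(x)$.

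Fix $p\in X$ over $0$, and let $o$ be the point over $\infty$ reached from $p$ along the negative real axis. Complex conjugation lifts to an antiholomorphic involution $\sigma$ which fixes $p$ and $o$ and satisfies $\sigma(x+n)=\sigma(x)-n$. A function $f$ is \emph{symmetric} if $f\circ\sigma=\bar f$. The open unit disc is $\D$ and the open right half-plane is $\HH$.

Fix $\varepsilon_0>0$ smaller than $1$, than $g(0)$ and than all critical values of $g$. For $0<\varepsilon\leq\varepsilon_0$, the domain $\Omega_\varepsilon=\{g>\varepsilon\}$ has $r+1$ boundary curves and $X_\varepsilon=\chi^{-1}(\Omega_\varepsilon)$ is connected. If $u$ is harmonic on $\Omega$ or $\Omega_\varepsilon$, there is a holomorphic function $L_u$ on $X$ or $X_\varepsilon$ with $\im L_u=u\circ\chi$ and $\re L_u(p)=0$. It satisfies
\[
L_u(x+n)=L_u(x)+n\cdot\xi(u),
\]
where $\xi(u)\in\R^r$ is, up to sign, the vector of fluxes of $u$ through the loops. We use the following classical facts \cite{Ran,Tsu,Wid}.

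\st{Property 6:}
\begin{itemize}
\item[\textbf{(a)}] \emph{There is a symmetric holomorphic function $B$ on $X$ with $|B|=e^{-g}$, $B(p)=\nu_*$ and $B(x+n)=e^{-2\pi i\,n\cdot\omega}B(x)$. Its zeros are the points $o+n$, and they are simple.}
\item[\textbf{(b)}] \emph{The set $\mathcal Z=\{\xi(u):u\text{ harmonic on }\Omega,\ |u|\leq\pi/2\}$ is the dual unit ball of $\|\cdot\|$.}
\item[\textbf{(c)}] \emph{The Green function of $X$ satisfies $g(x)=\sum_ng_X(x,o+n)$, with tails tending to zero locally uniformly (Myrberg). If $f$ is holomorphic on $X$ with $|f|\leq1$ and vanishes on a discrete set $Z$, then $\log|f|\leq-\sum_{a\in Z}g_X(\cdot,a)$ (Lindel\"of).}
\item[\textbf{(d)}] \emph{If $r=1$, there is a conformal map $L$ of $X$ onto the strip $|\im L|<\pi/2$ with $L(x+1)=L(x)+\ell$ and $L\circ\sigma=-\bar L$. Moreover $g\geq c\,(\pi/2-|\im L|)$.}
\end{itemize}

In (a), $B$ is the continuation of $\operatorname{cap}(\Lambda)\exp(-\int\log(t-\lambda)\,d\mu(t))$. For (b), map $\Omega$ onto a domain with analytic boundary, where bounded harmonic functions have arbitrary bounded boundary values. By Green's identity, $\pm n\cdot\xi(u)$ is the boundary integral of $u$ times the normal derivative of $U_n$. Its maximum over $|u|\leq\pi/2$ is $\|n\|$, because each interval has two sides. The set $\mathcal Z$ is compact and convex, so (b) follows. In (d), $\Omega$ is conformally an annulus and $L=L_u$ for $u=\pm\pi(U_1-\frac12)$. The bound on $g$ follows from Hopf's lemma and periodicity.

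\subsection{Two claims}

The first claim turns bounded functions on $X$ into schemes. The second turns schemes into functions with positive real part.

\st{Claim 7} [to be proved]: \emph{Let $f$ be holomorphic and symmetric on $X$ with $|f|\leq1$. Suppose that either}
\begin{itemize}
\item[(i)] \emph{$f(o+n)=0$ for all but at most $d$ values of $n$, or}
\item[(ii)] \emph{$f/B$ is invariant under a subgroup $\Gamma\subset\Z^r$ of index at most $d$.}
\end{itemize}
\emph{Then $\delta_d\leq-\log|f(p)|$.}

\st{Claim 8} [to be proved]: \emph{We have $\delta_{d,T}\geq0$. Let $\delta_{d,T}<\delta<g(0)/2$ and $0<\varepsilon\leq\varepsilon_0$, and put $\zeta_n=e^{2\pi iT\,n\cdot\omega}$. There are a holomorphic map $\Psi:X_\varepsilon\to\HH$ and a list of at most $2d$ points $y_j\in\D$ such that}
\begin{itemize}
\item[(i)] \emph{$y_1=e^{-T\delta}$;}
\item[(ii)] \emph{at most $d$ of the $y_j$ have modulus greater than $e^{-g(0)/(d+1)}$;}
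\item[(iii)] \emph{$\displaystyle\Big|\Psi(p+n)-\frac12\sum_j\frac{\zeta_n+y_j}{\zeta_n-y_j}\Big|\leq\frac{Cd}{\varepsilon^2}$ for all $n\in\Z^r$.}
\end{itemize}

The $y_j$ will be rescaled eigenvalues of $P(0)$. A small loss puts $y_1$ close to $\zeta_0=1$. Positivity of $\re\Psi$ then forces eigenvalues close to many other $\zeta_n$, and (ii) leaves room for only $d$ of them.

\subsection{Upper bounds}

\st{Proposition 9:} \emph{Claim 7 implies the upper bounds on $\delta_d$ in Theorems 3(a), 3(b) and 4(a).}

\pf{Proof} \emph{Theorem 3(a).} If $q\omega\in\Z^r$, take $f=1$ and $\Gamma=\{n:n\cdot\omega\in\Z\}$, which has index at most $q$.

\smallskip\emph{Theorem 3(b).} Fix $\eta>0$. By Property 6(b) there is a finite set $\Xi$ of nonzero rational points in the interior of $\mathcal Z$ such that
\[
\max_{\xi\in\Xi}|n\cdot\xi|\geq\|n\|/(1+\eta)\qquad\text{for all }n.
\]
Write $\xi\in\Xi$ as $\xi(u)$ with $\sup|u|<\pi/2$. Then $W=e^{L_u}$ maps $X$ into $\HH$ and $W(o+n)=e^{n\cdot\xi}W(o)$. The numbers $n\cdot\xi$ form a discrete group $h\Z$. For $\tau>0$ consider the Blaschke product
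\[
f_\xi=\prod_{t\in h\Z,\ t>\tau}\frac{1-e^{-t}W/W(o)}{1+e^{-t}W/\overline{W(o)}}.
\]
It converges locally uniformly, has modulus at most $1$, and vanishes at $o+n$ whenever $n\cdot\xi>\tau$. Also $f_\xi(p)=1+O_\eta(e^{-\tau})$ as $\tau\to\infty$.

The product $f=\prod_{\xi\in\Xi}f_\xi\cdot\overline{f_\xi\circ\sigma}$ is symmetric and vanishes at $o+n$ whenever $\|n\|>(1+\eta)\tau$. The number of remaining $n$ is $(V+o(1))(1+\eta)^r\tau^r$. For $\tau=(d/V)^{1/r}/(1+2\eta)$ and large $d$, this is at most $d$. Claim 7(i) gives $\delta_d\leq C_\eta e^{-\tau}$, and $\eta$ is arbitrary.

\smallskip\emph{Theorem 4(a).} Use the strip coordinate $L=s+iy$, in which $p$ has $s=0$. The function $k(L)=-i\coth\frac12(L-i\pi/2)$ is symmetric and tends exponentially to $\mp i$ as $s\to\pm\infty$. Moreover
\[
0<\re k=\frac{\cos y}{\cosh s-\sin y}\leq\frac1{\sinh|s|},
\]
where the last step is the Cauchy--Schwarz inequality. For $1\leq q\leq d$ put
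\[
h(L)=\lim_{m\to\infty}\sum_{j=-m}^{m-1}k\big(L-(j+\tfrac12)q\ell\big).
\]
This function is symmetric, has positive real part, and satisfies $h(L+q\ell)=h(L)-2i$. So $f=\exp(-\pi\langle q\omega\rangle h(\pm L))$ is multiplied by $e^{\pm2\pi i\langle q\omega\rangle}$ under $x\mapsto x+q$. For one of the two signs this factor equals $e^{-2\pi iq\omega}$, and then $f/B$ is invariant under $q\Z$. Claim 7(ii) gives
\[
\delta_d\leq2\pi\langle q\omega\rangle\sum_{j\geq0}\frac1{\sinh((j+\frac12)q\ell)}\leq\frac{4\pi\langle q\omega\rangle e^{-q\ell/2}}{(1-e^{-q\ell})^2}.
\]
Minimizing over $q$ finishes the proof.\eop

\subsection{Lower bounds}

\st{Proposition 10:} \emph{Claim 8 implies all the lower bounds in Theorems 3 and 4(a).}\medskip

We prepare the proof with three lemmas. All terms of the sum in Claim 8(iii) have positive real part, and $\frac12\coth(T\delta/2)\geq1/(T\delta)$. Hence
\begin{equation}\label{eq:large}
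\re\Psi(p)\geq\frac1{T\delta}-\frac{Cd}{\varepsilon^2}.
\end{equation}
To carry this estimate to $p+n$, define
\[
D_\varepsilon(n)=\sup\big\{\log|\Psi(p+n)/\Psi(p)|\;:\;\Psi:X_\varepsilon\to\HH\text{ holomorphic}\big\}.
\]
This is finite by the Schwarz--Pick lemma. The class of maps is invariant under translations and under $\Psi\mapsto1/\Psi$. So $D_\varepsilon$ is subadditive and bounds the absolute value of the logarithm. In particular $0\leq D_\varepsilon(n)\leq D_{\varepsilon_0}(n)\leq C\|n\|$.

\st{Lemma 11:} \emph{Assume Claim 8. Let $S\subset\Z^r$ have $d+1$ elements, let $D=\max_SD_\varepsilon$, and let $s$ be the minimum of $\langle T(n-n')\cdot\omega\rangle$ over distinct $n,n'\in S$. Then $T\delta_{d,T}\geq c_\varepsilon\,d^{-2}s\,e^{-D}$.}

\pf{Proof} Otherwise $s>0$, and we can choose $\delta>\delta_{d,T}$ with $T\delta<c_\varepsilon d^{-2}se^{-D}$. If $c_\varepsilon$ is small enough, Claim 8 applies and \eqref{eq:large} gives $|\Psi(p)|\geq1/(2T\delta)$. Thus $|\Psi(p+n)|\geq d^2/(2c_\varepsilon s)$ for $n\in S$. By (iii), again for small $c_\varepsilon$,
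\[
\sum_j\frac1{|\zeta_n-y_j|}\geq\frac{d^2}{4c_\varepsilon s}.
\]
The sum has at most $2d$ terms, so some $y_j$ is within $8c_\varepsilon s/d$ of $\zeta_n$. The points $\zeta_n$, $n\in S$, are at mutual distance at least $4s$. We obtain $d+1$ distinct $y_j$ of modulus at least $1-4c_\varepsilon/d$. For small $c_\varepsilon$ this contradicts (ii).\eop

\st{Lemma 12:} \emph{For each $\eta>0$ there is $\varepsilon$ such that $D_\varepsilon(n)\leq(1+\eta)\|n\|+C_\eta$ for all $n\in\Z^r$.}

\pf{Proof} First fix $n$ and $\varepsilon$. By subadditivity, $D^\infty_\varepsilon(n)=\lim_kD_\varepsilon(kn)/k$ exists. Taking logarithms in the definition, choose $L_k$ holomorphic on $X_\varepsilon$ with
\[
|\im L_k|<\pi/2,\qquad \re\big(L_k(p+kn)-L_k(p)\big)\geq D_\varepsilon(kn)-1.
\]
Average the translates $L_k(\cdot+jn+m)$ over $0\leq j<k$ and $m\in\{0,\dots,\lfloor\sqrt k\rfloor\}^r$. Subtract a real constant so that the result $\tilde L_k$ has $\re\tilde L_k(p)=0$. The sum over $j$ telescopes and $D_\varepsilon(m)=O(\sqrt k)$, so
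\[
\re\tilde L_k(p+n)\geq D_\varepsilon(kn)/k-O(k^{-1/2}).
\]
The average over $m$ ensures that translation by a basis vector of $\Z^r$ changes $\im\tilde L_k$ by at most $\pi/\sqrt k$. The $\tilde L_k$ form a normal family, and any limit has an invariant imaginary part. It is therefore $L_u$ for some $u$ on $\Omega_\varepsilon$ with $|u|\leq\pi/2$ and $n\cdot\xi(u)\geq D_\varepsilon^\infty(n)$.

As $\varepsilon\to0$, a subsequence of these $u$ converges locally uniformly on $\Omega$. Since $D_\varepsilon^\infty(n)$ is monotone in $\varepsilon$, Property 6(b) gives $\lim_{\varepsilon\to0}D_\varepsilon^\infty(n)\leq\|n\|$.

Now take finitely many lattice vectors $v$ such that the $v/\|v\|$ are $\eta'$-dense in the unit sphere. After choosing $\varepsilon$ small and replacing each $v$ by a multiple, we have $D_\varepsilon(v)\leq(1+\eta')\|v\|$ for all of them. Every $n$ can be written $jv+m$ with an integer $0\leq j\leq\|n\|/\|v\|$ and $\|m\|\leq\eta'\|n\|+\|v\|$. Hence $D_\varepsilon(n)\leq(1+\eta'+C\eta')\|n\|+C\|v\|$. Take $\eta'$ small.\eop

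\st{Lemma 13:} \emph{For almost every choice of endpoints, $\langle n\cdot\omega\rangle\geq c\|n\|^{-r-1}$ for all $n\in\Z^r\setminus\{0\}$, and $\max_j\langle T\omega_j\rangle\geq T^{-1/r-o(1)}$.}

\pf{Proof} Both properties hold for almost every $\omega$ by the Borel--Cantelli lemma. It remains to show that the map from endpoints to $\omega$ pulls null sets back to null sets. This map is real analytic on a connected open set. Indeed $\mu$ has density $|Q|/(\pi|\Pi|^{1/2})$, where $\Pi$ is the monic polynomial vanishing at the endpoints and $Q$ is the monic polynomial of degree $r$ for which $Q|\Pi|^{-1/2}$ has integral zero over each gap \cite{Wid}. So it suffices that the differential be onto at one point. By Sard's theorem this holds if the image has an interior point.

Take intervals with fixed centers and lengths $e^{-s/v_j}$, where $v_0,\dots,v_r$ are positive with sum $1$. The least logarithmic energy of a probability measure with masses $m_j$ on them is
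\[
s\sum_j m_j^2/v_j+O(1)=s+s\sum_j(m_j-v_j)^2/v_j+O(1).
\]
Hence $\mu(I_j)\to v_j$ as $s\to\infty$, locally uniformly in $v$. By Brouwer's theorem the image contains an open set.\eop

\pf{Proof of Proposition 10} \emph{Theorem 3(a).} If no $q\leq d$ has $q\omega\in\Z^r$, then the group $\{n\cdot\omega\bmod1\}$ has more than $d$ elements. So Lemma 11 can be applied with $s>0$.

\smallskip\emph{Theorem 3(b).} Let $S$ consist of $d+1$ lattice points of smallest norm. Their largest norm is $\tau=(1+o(1))(d/V)^{1/r}$. For almost every $\Lambda$ and every $\eta>0$, Lemmas 11--13 give
\[
\delta_d\geq c_\eta\,d^{-2}\tau^{-r-1}e^{-(1+\eta)\tau}.
\]

\emph{Theorem 3(c).} Apply Lemma 11 with $d=1$, $\varepsilon=\varepsilon_0$, and $S$ consisting of $0$ and a basis vector. Then use Lemma 13.

\smallskip\emph{Theorem 4(a).} Put $\kappa=1+c_0/d$, where $c_0>0$ is fixed with $(1+c_0)|\im L(p)|<\pi/2$. By Property 6(d) we can take $\varepsilon=c/d$ such that $X_\varepsilon$ contains the strip $|\im L|<\pi/(2\kappa)$. The function $e^{\kappa L}$ maps this strip onto $\HH$ and places the points $p+n$ on a ray whose angle stays away from $\pm\pi/2$. Harnack's inequality in $\HH$ yields, for any holomorphic $\Psi:X_\varepsilon\to\HH$,
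\begin{equation}\label{eq:harnack}
\re\Psi(p+n)\geq c\,e^{-|n|\ell}\re\Psi(p)\qquad(|n|\leq d),
\end{equation}
because $\kappa|n|\leq|n|+c_0$.

Let $c_1$ be a small constant. If $\delta_d\geq c_1d^{-3}e^{-d\ell/2}$ we are done, since $E_d\leq e^{-d\ell/2}$. Otherwise apply Claim 8 with any $\delta$ between these two numbers. The error in (iii) is $O(d^3)$. Write $\mathcal P(y,\zeta)=(1-|y|^2)/|\zeta-y|^2$ and take real parts in (iii). By \eqref{eq:large} and \eqref{eq:harnack}, each of the $d+1$ integers $-\lfloor d/2\rfloor\leq n\leq\lceil d/2\rceil$ has an index $j$ with
\[
\mathcal P(y_j,\zeta_n)\geq\frac{c\,e^{-|n|\ell}}{d\,\delta}\geq\frac{c\,d^2}{c_1}.
\]
As $\mathcal P(y,\zeta)\leq2/(1-|y|)$, these $y_j$ are among the at most $d$ points counted in (ii), provided $c_1$ is small. So two integers $n\neq n'$ share the same point $y$.

The automorphism $\zeta\mapsto(\zeta-y)/(1-\bar y\zeta)$ sends $\zeta_n,\zeta_{n'}$ to points at distance at most $2$. Written out, this says
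\[
|\zeta_n-\zeta_{n'}|^2\,\mathcal P(y,\zeta_n)\,\mathcal P(y,\zeta_{n'})\leq4.
\]
With $q=|n-n'|\leq d$ we get $\delta\geq c\,d^{-1}\langle q\omega\rangle e^{-(|n|+|n'|)\ell/2}$.

Let $q'$ be the largest multiple of $q$ not exceeding $d$. If $nn'\leq0$, then $|n|+|n'|=q\leq q'$. Otherwise $|n|+|n'|\leq d+1-q\leq q'$. Since $\langle q'\omega\rangle\leq d\langle q\omega\rangle$, in both cases $\delta\geq c\,d^{-2}E_d$. Let $\delta$ decrease to $\delta_d$.\eop

\section{Proof, second part: analyzing the characteristic polynomial}

\subsection{Proving Claim 7}

Call a function \emph{admissible} if it has no zero in $\D\times\Lambda$ and is of the form
\[
\Phi(w,\lambda)=\sum_{j=0}^dc_j(w)\,(w\lambda)^j,
\]
where the $c_j$ are holomorphic in $\D$ with real Taylor coefficients and $c_0(0)=1$. The variable $w$ stands for a delay of one round, and each multiplication by $A$ costs one such delay.

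\st{Lemma 14:} \emph{If $\Phi$ is admissible and $\Phi(w_0,0)=0$ for some $w_0\in(-1,1)$, then $\nu_{d,1}\leq|w_0|$. If the $c_j$ are polynomials of degree at most $k$, a guarantee of at most $|w_0|$ is achieved with $M=d+k+1$.}

\pf{Proof} In the polynomial case write $\Phi(w_0w,\lambda)=\sum_{j=0}^d\sum_{m=0}^kc_{jm}w^m(w\lambda)^j$, so that $c_{00}=1$. Use registers $a_0,\dots,a_d,s_1,\dots,s_k$, put $s_{k+1}=0$, and update them by
\[
a_j^+=\lambda a_{j-1}\ \ (j\geq1),\qquad a_0^+=-s_1-\sum_{j\geq1}c_{j0}a_j^+,\qquad s_m^+=s_{m+1}+\sum_{j\geq0}c_{jm}a_j^+ .
\]
The update matrix has the form $F-\lambda GH$, where $H$ selects $a_0,\dots,a_{d-1}$. For an eigenvector with eigenvalue $1/w$, the first and third equations give
\[
a_j=(w\lambda)^ja_0,\qquad s_m=ws_{m+1}+\sum_jc_{jm}a_j .
\]
These determine the vector from $a_0$, and the second equation becomes $\Phi(w_0w,\lambda)a_0=0$. So the nonzero eigenvalues are the reciprocals of the roots of $w\mapsto\Phi(w_0w,\lambda)$. For $\lambda\in\Lambda$ they have modulus at most $|w_0|$. For $\lambda=0$ one of them is $1$, which supplies $\mathbf v$.

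In general, fix $t\in(|w_0|,1)$. Replace $c_1,\dots,c_d$ and $c_0(w)/(1-w/w_0)$ by Taylor polynomials. For high enough degree, the new function $\tilde\Phi$ has no zero in the compact set $\{|w|\leq t\}\times\Lambda$. Then $\tilde\Phi(tw,\lambda)$ is admissible and vanishes at $(w_0/t,0)$. Let $t\to1$.\eop

\st{Lemma 15:} \emph{Let $\mathcal R$ be a Riemann surface, possibly disconnected, with an antiholomorphic involution fixing a point $p$. Let $\beta:\mathcal R\to\D$ and $\chi:\mathcal R\to\Omega$ be holomorphic and symmetric, with $\chi(p)=0$. Suppose that $\beta$ is proper and has at most $d$ zeros, all of them simple and all of them poles of $\chi$. Then $\nu_{d,1}\leq|\beta(p)|$.}

\pf{Proof} The proper map $\beta$ has degree at most $d$. Fix $\lambda_0\in\Lambda$ and define, counting multiplicities,
\begin{equation}\label{eq:norm}
\Phi(w,\lambda)=\prod_{\beta(x)=w}\frac{\chi(x)-\lambda}{\chi(x)-\lambda_0}
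=\prod_{\beta(x)=w}\Big(\frac{\chi}{\chi-\lambda_0}(x)-w\lambda\,\frac1{\beta\,(\chi-\lambda_0)}(x)\Big).
\end{equation}
Both functions of $x$ in the last bracket are holomorphic on $\mathcal R$, and the first equals $1$ at the zeros of $\beta$. The coefficient $c_j(w)$ of $(w\lambda)^j$ is a symmetric polynomial in their values over the fiber, so it is holomorphic in $\D$. We have $c_0(0)=1$, and the involution makes the Taylor coefficients real. No factor vanishes for $\lambda\in\Lambda$. Thus $\Phi$ is admissible. It vanishes at $(\beta(p),0)$, and $\beta(p)$ is real, so Lemma 14 applies.\eop

\pf{Proof of Claim 7} Regard $z=f/B$ as a meromorphic function on $X$ in case (i), and on $X/\Gamma$ in case (ii). It has at most $d$ poles, all simple and over $\infty$. We must show that $\nu_{d,1}\leq1/|z(p)|$. The scheme that does nothing has guarantee $1$, so we may assume $|z(p)|>1$. Then $z$ is not constant, since $|z|\leq e^g$. We apply Lemma 15 to $\mathcal R=\{|z|>1\}$ and $\beta=1/z$. Only properness needs checking, that is, compactness of $\{|z|\geq s\}$ for each $s>1$.

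This closed set lies over the compact subset $\{g\geq\log s\}$ of $\Omega$. In case (ii) the covering is finite and we are done. In case (i), let $S$ be the finite set of exceptional $n$. Property 6(c) gives
\[
\log|z(x+m)|\leq\sum_{n\in S}g_X(x,o+n-m).
\]
The right side tends to $0$ as $m\to\infty$, uniformly for $x$ in a compact set whose translates cover $\{x\in X:g(x)\geq\log s\}$. So finitely many of these translates cover $\{|z|\geq s\}$.\eop

\subsection{Bounding the memory for two intervals}

The Taylor truncation in Lemma 14 gives no useful bound on $M$. We avoid it by making both functions in Lemma 15 rational.

\pf{Proof of Theorem 4(b)} We may assume that $d$ is large. Identify $X$ with $\HH$ through $W=e^L$. Then $\sigma(W)=1/\bar W$ and $|p|=|o|=1$. By reflection, $\chi$ extends meromorphically to $\C\setminus\{0\}$. It is invariant under $W\mapsto e^\ell W$ and has simple poles at the points $oe^{n\ell}$ and $-\bar oe^{n\ell}$. A meromorphic function on a torus with at most one simple pole is constant. Hence $\chi=\lim_k\chi_k$, where
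\[
\chi_k(W)=a\sum_{|n|\leq k}\big(\psi(We^{-n\ell})-\psi(pe^{-n\ell})\big),\qquad\psi(W)=\frac{iW}{(W-o)(W+\bar o)},
\]
for a constant $a\neq0$. Since $\chi$ and $\psi$ are symmetric, $a$ is real. Each $\chi_k$ is symmetric, vanishes at $p$, and is rational of degree $4k+2$.

Put $m=\lfloor(d-1)/2\rfloor$ and $\eta=e^{-2m\ell}$. Let $\mathcal R$ be the open disc with diameter $[\eta,1/\eta]$, which is invariant under $\sigma$. On $\mathcal R$ we have $\eta<|W|<1/\eta$ and $\cos\arg W\geq\eta$, so $g\geq c\eta$ by Property 6(d). Comparison with the Green function of one interval gives $g(\lambda)\leq C\operatorname{dist}(\lambda,\Lambda)^{1/2}$. Therefore, on $\mathcal R$ and for $k\geq3m$,
\[
\operatorname{dist}(\chi,\Lambda)\geq c\eta^2,\qquad|\chi-\chi_k|\leq Ce^{-k\ell}/\eta .
\]
For $k=7m$ it follows that $\chi_k$ maps $\mathcal R$ into $\Omega$.

The M\"obius map $\theta(W)=(W-\eta)/(1-\eta W)$ sends $\mathcal R$ onto $\HH$. It satisfies $\theta(W)/W=1+O(e^{-m\ell})$ at $p$ and at the points $oe^{n\ell}$ with $|n|\leq m$. In particular these points lie in $\mathcal R$. Let $\beta$ be the finite Blaschke product of $\mathcal R$ with simple zeros at those $2m+1\leq d$ points $oe^{n\ell}$, normalized by $\beta(p)>0$. It is symmetric because its zero set is. With $g_\HH(W,W')=\log|(W+\overline{W'})/(W-W')|$, Myrberg's formula gives
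\[
-\log\beta(p)=\sum_{|n|\leq m}g_\HH\big(\theta(p),\theta(oe^{n\ell})\big)=\sum_{n\in\Z}g_\HH(p,oe^{n\ell})+O(e^{-m\ell})=g(0)+O(e^{-m\ell}).
\]
Indeed, the term of index $n$ in the infinite sum is $O(e^{-|n|\ell})$, and for $|n|\leq m$ applying $\theta$ changes it by $O(e^{-m\ell}e^{-|n|\ell})$.

Now form \eqref{eq:norm} with $\beta$ and $\chi_k$. Let $\operatorname{Res}(w,\lambda)$ be the resultant of the binary forms obtained by clearing denominators in $\beta(W)=w$ and $\chi_k(W)=\lambda$. It has degree at most $4k+2$ in $w$, and the product formula for resultants gives $\Phi=\operatorname{Res}(w,\lambda)/\operatorname{Res}(w,\lambda_0)$. The zeros of the denominator are the finite values of $\beta$ on $\chi_k^{-1}(\lambda_0)$. They lie outside $\D$ and are symmetric under conjugation, with multiplicities. So $\operatorname{Res}(w,\lambda)/\operatorname{Res}(0,\lambda_0)$ is an admissible polynomial vanishing at $(\beta(p),0)$. Lemma 14 yields a guarantee of at most $\beta(p)$ with $M\leq d+4k+3=O(d)$.\eop

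\subsection{Proving Claim 8}

The characteristic polynomial can have arbitrarily many roots, since $M$ is unrestricted. The following form of the Poisson--Jensen formula discards most of them at a cost independent of $M$.

\st{Lemma 16:} \emph{Let $\phi$ be holomorphic in $\D$, with zeros $w_j$, $\phi(0)=1$ and $\log|\phi|\leq m$. If $a>0$, $|w|=e^{-a}$ and $\phi(w)\neq0$, then
\[
\Big|\frac{w\phi'(w)}{\phi(w)}+\sum_{|w_j|<e^{-a/2}}\frac w{w_j-w}\Big|\leq\frac{8m}{a^2},
\]
and the sum has at most $2m/a$ terms.}

\pf{Proof} Factor $e^{-m}\phi$ as a Blaschke product times $\exp(-\int\frac{\zeta+w}{\zeta-w}\,d\tau(\zeta))$, with $\tau$ a positive measure on the unit circle, of total mass $\tau_0$. Put $l_j=\log(1/|w_j|)$. Evaluation at $0$ gives $\tau_0+\sum_jl_j=m$, which bounds the number of terms. The measure contributes at most $2\tau_0e^{-a}/(1-e^{-a})^2\leq2\tau_0/a^2$ to $|w\phi'/\phi|$. A zero contributes
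\[
-\frac w{w_j-w}+\frac{\bar w_jw}{1-\bar w_jw}=-\frac{w\,(1-|w_j|^2)}{(w_j-w)(1-\bar w_jw)}.
\]
If $l_j\leq a/2$, the right side has modulus at most $2l_je^{-a/2}/(1-e^{-a/2})^2\leq8l_j/a^2$. If $l_j>a/2$, the second term on the left has modulus at most $1/a\leq2l_j/a^2$. Summing gives the result.\eop

\pf{Proof of Claim 8} \emph{Location of the roots.} Consider a scheme with guarantee $\nu_0$. The function $\log\rho(P(\lambda))$ is subharmonic (Vesentini's theorem, see \cite{Ran}) and is at most $T\log|\lambda|+O(1)$ at infinity. The maximum principle on $\Omega$ gives
\begin{equation}\label{eq:BW}
\rho(P(\lambda))\leq\nu_0^T\,e^{Tg(\lambda)}.
\end{equation}
As $P(0)\mathbf v=\mathbf v$, we get $\nu_0\geq\nu_*$. This proves $\delta_{d,T}\geq0$.

Now let $\nu=\nu_*e^\delta$, take a scheme with $\nu_0<\nu$, and put
\[
\Phi(w,\lambda)=\det\big(I-w\,\nu^{-T}P(\lambda)\big).
\]
By \eqref{eq:BW}, the roots $w_j(\lambda)$ of $\Phi(\cdot,\lambda)$ have modulus greater than $e^{-Tg(\lambda)}$. One root for $\lambda=0$ is $w_1=\nu^T$.

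\smallskip\emph{Counting the roots.} We can write $\Phi$ as the determinant of a block cyclic $MT\times MT$ matrix which is affine in $\lambda$, the coefficient of $\lambda$ having rank at most $dT$. So $\Phi$ has degree at most $dT$ in $\lambda$. By Jensen's formula,
\[
\sum_j\log^+\frac1{|w_j(\lambda)|}=\frac1{2\pi}\int_0^{2\pi}\log|\Phi(e^{it},\lambda)|\,dt .
\]
This function of $\lambda$ is continuous and subharmonic, vanishes on $\Lambda$, and is at most $dT\log|\lambda|+O(1)$ at infinity. Hence
\begin{equation}\label{eq:count}
\sum_j\log^+\frac1{|w_j(\lambda)|}\leq dT\,g(\lambda).
\end{equation}
Let the $y_j$ be the numbers $\nu_*^T/w_j(0)$ for the roots with $|w_j(0)|<\nu_*^{T/2}$. They lie in $\D$, and by \eqref{eq:count} there are at most $2d$ of them. They include $y_1=e^{-T\delta}$, because $\delta<g(0)/2$. If $d+1$ of them had modulus greater than $e^{-g(0)/(d+1)}$, the left side of \eqref{eq:count} at $\lambda=0$ would exceed $(d+1)Tg(0)-g(0)\geq dTg(0)$. This proves (i) and (ii).

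\smallskip\emph{Normalization.} For $t\in\Lambda$, the polynomial $\Phi(\cdot,t)$ has no zero in $|w|<(\nu/\nu_0)^T$. On this disc define
\[
\mathcal N(w)=\exp\int\log\Phi(w,t)\,d\mu(t),\qquad\phi(w,\lambda)=\Phi(w,\lambda)/\mathcal N(w),
\]
using the logarithm that vanishes at $w=0$. For all $\lambda'\in\C$ and all $\lambda$ with $g(\lambda)\leq g(0)$,
\[
\exp\int\log|t-\lambda'|\,d\mu(t)=\operatorname{cap}(\Lambda)\,e^{g(\lambda')}\geq c\,(1+|\lambda'|)\geq c\,|\lambda-\lambda'|.
\]
Applying this to each of the at most $dT$ linear factors of $\Phi(w,\cdot)$ gives a constant $C_1$, depending only on $\Lambda$, such that
\begin{equation}\label{eq:bounded}
\log|\phi(w,\lambda)|\leq C_1dT\qquad\text{for }|w|\leq1,\ g(\lambda)\leq g(0).
\end{equation}

\emph{The function $\Psi$.} The matrix $Q(x)=\nu^{-T}B(x)^TP(\chi(x))$, with $T$ as an exponent, is holomorphic on all of $X$: the zeros of $B$ cancel the poles of $\chi$. Its spectral radius is at most $(\nu_0/\nu)^T<1$. Therefore
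\[
\Psi_0(x):=-\frac{w\,\partial_w\phi}{\phi}\big(B(x)^T,\chi(x)\big)=\operatorname{tr}\big(Q(I-Q)^{-1}\big)(x)+\frac{w\mathcal N'}{\mathcal N}\big(B(x)^T\big)
\]
is holomorphic and bounded on $X$.

Where $g(x)=\varepsilon$, use \eqref{eq:bounded} to apply Lemma 16 with $m=C_1dT$ and $a=T\varepsilon$. Each term $w/(w_j-w)$ has real part greater than $-\frac12$, since $|w_j|>|w|$. Hence
\[
\re\Psi_0(x)\geq-\frac{8m}{a^2}-\frac ma\geq-\frac{9C_1d}{\varepsilon^2}.
\]
The infimum of $\re\Psi_0$ over the fibers of $\chi$ is locally the infimum of a bounded family of harmonic functions, so it is continuous and superharmonic on $\Omega$. The minimum principle on the compact set $\{g\geq\varepsilon\}\subset\Omega$ extends the last inequality to $X_\varepsilon$. Thus $\Psi=\Psi_0+10C_1d/\varepsilon^2$ maps $X_\varepsilon$ into $\HH$.

Finally, at $x=p+n$ we have $\lambda=0$ and $w=\nu_*^T/\zeta_n$. Apply Lemma 16 with $a=Tg(0)\geq T\varepsilon$. Its error is at most $8C_1d/\varepsilon^2$. Its sum runs exactly over the at most $2d$ roots that define the $y_j$, with terms
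\[
\frac w{w_j-w}=\frac12\,\frac{\zeta_n+y_j}{\zeta_n-y_j}-\frac12 .
\]
This proves (iii).\eop

By Propositions 9 and 10, Theorems 3 and 4 are now proved.

\section{Example}

The example in \cite{Sar} has nonzero eigenvalues in $[0.0122,0.0182]\cup\{0.9878\}$. One added memory slot gives the guarantee $0.8000$ there, and a numerically tuned scalar scheme with three added slots gives $0.7560$. Enlarge the set to
\[
\Lambda=[0.0122,0.0182]\cup[0.9818,0.9878].
\]
By symmetry $\omega=\frac12$. Theorem 3(a) says that constant gains with scalar messages stay bounded away from $\nu_*\approx0.3133$, however much memory they use, and that two numbers per message remove the loss. In this rational case pipelining is enough. The scheme
\[
v(t+1)=b-Ax(t),\qquad x(t+1)=x(t-1)+\alpha(I-A)v(t)+\nu_*^4\big(x(t-1)-x(t-3)\big),
\]
with $\alpha\approx67.49$, runs the optimal heavy-ball method for $A(I-A)$ on the even and on the odd rounds. It achieves $\nu_*$, as does the two-periodic method of \cite{GSDTP}.

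Next take intervals of unequal lengths, $\Lambda=[s,s+2]\cup[s+3,s+6]$ with any $s>0$. The M\"obius map $t\mapsto(6t-36)/(5t-18)$ permutes $0,2,3,6$ cyclically. So the integrals of $|\Pi|^{-1/2}$ over the two intervals and over the gap are equal, and \eqref{eq:ell} gives $\ell=2\pi$. Without computing $\omega$, Theorem 4(a) yields $\delta_d\leq6.31\,e^{-\pi d}$. In particular
\[
\delta_3<5.1\cdot10^{-4},\qquad\delta_5<10^{-6},\qquad\delta_{10}<1.5\cdot10^{-13}.
\]

\section{Conclusion}

On one interval, a single added memory slot leaves nothing for a clock or for longer messages to improve. As soon as the spectral set has a gap, memory alone cannot reach the optimal rate. For almost every set with $r$ gaps, $(V+o(1))\log^r(1/\delta)$ numbers per message are necessary and sufficient to reduce the loss to $\delta$ with constant gains. With scalar messages, the same loss requires a period that grows at least like a power of $1/\delta$.

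Our comparison counts communication rounds of linear schemes. It says nothing about transients, about the precision needed in the gains, or about perturbations of the modes with $\lambda=0$, which we handle by initialization as in \cite{Sar}. We have bounded the memory only for two intervals. Whether $O(d)$ slots achieve the exponent of Theorem 3(b) for $r\geq2$ remains open, and so does the need for the factor $d^{-3}$ in Theorem 4(a).

\end{document}
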